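\documentclass[]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hmu}{\widehat\mu}

\begin{document}

\begin{center}
{\large\bf Extremal eigenvalues of random Gram matrices\\ with a prescribed Mercer spectrum}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}--- In this work, we ask how large the $m$-th eigenvalue of an $n\times n$ random Gram matrix can be when only the spectrum $(\mu_j)$ of the associated integral operator is known. We determine the supremum of its expectation over all Mercer kernels with this spectrum, up to absolute constants, for every summable spectrum and all $m\le n$. The answer involves the effective dimension $\mathcal N(t)=\sum_j\mu_j/(\sqrt{\mu_j}+\sqrt t)^2$. For the smallest eigenvalue of the normalized matrix, it is the solution of $\mathcal N(t)=n-\frac12$. The upper bound needs no assumption on the eigenfunctions and can improve the classical trace bound by a factor of order $n^2$. The lower bound comes from an explicit multiscale construction, which can beat Gaussian features by a factor of order $n$. We apply these results to the conditioning of kernel regression and work out several examples.

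\section{Introduction}

Let $X_1,\ldots,X_n$ be independent points with a common law $\rho$ on a compact metric space $\mathcal X$, and suppose that we observe $Y_i=f(X_i)+\eta_i$. Given a Mercer kernel $K$, the Tikhonov estimator of $f$ is computed by solving a linear system with matrix
\[
G_\lambda=G+n\lambda I_n,\qquad G=\big[K(X_i,X_j)\big]_{1\le i,j\le n}.
\]
The amount of regularization that this computation requires depends on the small eigenvalues of $G$. Write
\[
K(x,y)=\sum_{j\ge1}\mu_j\varphi_j(x)\varphi_j(y),\qquad \mu_1\ge\mu_2\ge\cdots\ge0,
\]
on the support of $\rho$, with the $\varphi_j$ orthonormal in $L^2(\rho)$. We call $\mu=(\mu_j)$, completed by zeros if necessary, the spectrum of $K$. The eigenvalues of $G/n$ are denoted by $\hmu_1\ge\cdots\ge\hmu_n$.

In their study of the Legendre and Sinc kernels, Bousselmi, Dupuy and Karoui \cite[Proposition 1]{BDK} estimate the condition number of $G$ from below by using the spectrum alone. Their tool is the inequality $\E\sum_{j>l}\hmu_j\le\sum_{j>l}\mu_j$ of Shawe-Taylor, Williams, Cristianini and Kandola \cite{Shawe}. For a single eigenvalue, this inequality gives the trace bound
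\begin{equation}\label{trace}
\E\,\hmu_m\le s_m:=\min_{0\le l<m}\frac1{m-l}\sum_{j>l}\mu_j .
\end{equation}
Our aim is to find the best bound that any argument of this kind can give. That is, we want to estimate
\[
\Lambda_{m,n}(\mu)=\sup\big\{\E\,\hmu_m:\ (\mathcal X,\rho,K)\mbox{ has spectrum }\mu\big\}.
\]

Let us describe the answer. We assume that $\mu_m>0$, since otherwise $\hmu_m=0$. The function
\[
\mathcal N(t)=\sum_{j\ge1}\frac{\mu_j}{(\sqrt{\mu_j}+\sqrt t)^2},\qquad t>0,
\]
decreases continuously from the rank of $K$ to $0$. For an integer $i\ge1$ with $\mu_i>0$, define $t_i$ by $\mathcal N(t_i)=i-\frac12$, and put $t_i=+\infty$ for $i\le0$. We prove that there are absolute constants $c_0,C_0>0$ such that
\begin{equation}\label{main}
c_0\,\tau_{m,n}\le\Lambda_{m,n}(\mu)\le C_0\,\tau_{m,n},\qquad \tau_{m,n}:=\min\big(s_m,\,t_{2m-n}\big).
\end{equation}
The lower bound already holds for the uniform design on $I=[-1,1]$.

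Thus the trace bound has the right order when $m\le n/2$. At the other end of the spectrum, the inequality $\mathcal N(t)\le l+\sum_{j>l}\mu_j/t$ gives $t_n\le2s_n$. Hence the extremal order of the smallest eigenvalue is $t_n$. For kernels of rank exactly $n$, this becomes
\begin{equation}\label{rankn}
\Lambda_{n,n}(\mu)\asymp\Big(\sum_{j=1}^n\mu_j^{-1/2}\Big)^{-2}.
\end{equation}
Here and below, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

The spectra of $G/n$ and of the integral operator have often been compared. Additive bounds are given in \cite{BK,Shawe}, and relative bounds, under boundedness or moment assumptions on the features, in \cite{BS,Braun}. These upper estimates do not place $\hmu_m$ below $\mu_m$, whereas $\tau_{m,n}$ can be as small as $\mu_m/n^2$. A gain of this size is known for square matrices with independent entries, whose least singular value is $O(n^{-1/2})$. See Rudelson and Vershynin \cite{RV1}, Nguyen and Vu \cite{NV}, Tatarko \cite{Tatarko}, and, for intermediate singular values, Wei \cite{Wei} and Polavarapu and Fernandez \cite{PF}. In our setting the entries $\varphi_j(X_i)$ of a row are functions of a single point, so they need not be independent. For general i.i.d.\ rows, Mourtada \cite{Mourtada} and Holzm\"uller \cite{Holz} bound expected traces of inverses from below, and Gregoratti and Maran \cite{GM} bound from below the probability of near-singularity. Such estimates may be driven by rare events, so they do not bound $\E\,\hmu_m$. To our knowledge, the extremal problem for a general spectrum has not been considered before. Its solution is not given by Gaussian features, as the examples will show.

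Section \ref{prelim} collects the facts on $\mathcal N$ and on Gaussian matrices that we need. In section \ref{upper}, we prove a deviation inequality valid for every kernel, and deduce the upper bound in \eqref{main}. In section \ref{lower}, we construct kernels that attain it. Section \ref{examples} contains the examples.

\section{Mathematical preliminaries}\label{prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\preceq$ for the order on symmetric matrices.

\subsection{The effective dimension}

Let $p_j(t)=\mu_j/(\sqrt{\mu_j}+\sqrt t)^2$. With the convention $t/0=+\infty$, we have
\begin{equation}\label{pj}
\frac34\le\frac{1-p_j(t)}{\min(1,\sqrt{t/\mu_j})}\le2,\qquad
\frac14\min\Big(1,\frac{\mu_j}t\Big)\le p_j(t)\le\min\Big(1,\frac{\mu_j}t\Big).
\end{equation}
This leads us to introduce
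\[
D_m(t)=\sum_{j\le m}\min\big(1,\sqrt{t/\mu_j}\big),\qquad T_m(t)=\sum_{j>m}\min(1,\mu_j/t).
\]

\begin{lemma}\label{growth}
Let $k=n-m\ge0$ and $\theta=t_{2m-n}$. If $\theta\le t\le s_m$ and $u=t/\theta$, then
\[
T_m(t)\le\frac{8}{\sqrt u}\,D_m(t),\qquad 2k+1\le\frac{72}{\sqrt u}\,D_m(t).
\]
\end{lemma}

\begin{proof}
The equation defining $\theta$ reads $\sum_{j\le m}(1-p_j(\theta))=\sum_{j>m}p_j(\theta)+k+\frac12$. By \eqref{pj},
\begin{equation}\label{attheta}
T_m(\theta)\le8D_m(\theta),\qquad 2k+1\le4D_m(\theta).
\end{equation}
The function $D_m$ is nondecreasing and $T_m$ is nonincreasing. Moreover, $D_m(t)/\sqrt t$ is constant for $t\le\mu_m$, and $tT_m(t)$ is constant for $t\ge\mu_m$. Hence $\sqrt t\,T_m(t)/D_m(t)$ is nonincreasing on $(0,\infty)$, which gives the first inequality.

Let $a$ be the number of $j\le m$ with $\mu_j\le t/2$. If $a\ge1$, the choice $l=m-a$ in the definition of $s_m$ gives $t\le s_m\le t/2+tT_m(t)/a$. So $a\le2T_m(t)$ in all cases. For the other $j\le m$, we have $\sqrt{\theta/\mu_j}\le\sqrt{2/u}\,\min(1,\sqrt{t/\mu_j})$. Therefore
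\[
D_m(\theta)\le2T_m(t)+\sqrt{2/u}\,D_m(t)\le18\,D_m(t)/\sqrt u ,
\]
and we conclude by \eqref{attheta}.
\end{proof}

\subsection{Gaussian matrices}

Let $\Gamma$ be an $a\times b$ matrix with independent standard normal entries. We use the following known facts, in the first three of which $a\ge b$.
\begin{itemize}
\item[(G1)] With probability at least $0.995$, $\sigma_b(\Gamma)\gtrsim\sqrt a-\sqrt{b-1}$. For large $a$ this follows from \cite[Theorem 1.1]{RV2}. For the finitely many other sizes, it holds because $\Gamma$ has full rank almost surely.
\item[(G2)] For $h>0$, $\PP\big(\sigma_b(\Gamma)\le\sqrt a-\sqrt b-h\big)\le e^{-h^2/2}$, see \cite[Theorem II.13]{DS}.
\item[(G3)] If $a\ge b+2$, then $\E\sum_{i\le b}\sigma_i(\Gamma)^{-2}=b/(a-b-1)$, see \cite[Section 10]{HMT}.
\item[(G4)] For fixed matrices $P,Q$, we have $\E\|P\Gamma Q\|_F\le\|P\|_F\|Q\|_F$ and the Chevet--Gordon inequality $\E\|P\Gamma Q\|\le\|P\|\,\|Q\|_F+\|P\|_F\|Q\|$, see \cite[Section 10]{HMT}.
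\end{itemize}
We also use the comparison principle of Marcus and Pisier \cite{MP}. If $a=b$ and $U$ is Haar distributed on the orthogonal group, then for either norm
\begin{equation}\label{haar}
\E\|PUQ\|\le\sqrt{3/a}\ \E\|P\Gamma Q\|.
\end{equation}
Indeed, $\Gamma=U|\Gamma|$ with independent factors, and $\E|\Gamma|$ is a multiple of $I_a$. This multiple is at least $\sqrt{a/3}$ by H\"older's inequality, since $\E\tr|\Gamma|^2=a^2$ and $\E\tr|\Gamma|^4\le3a^3$. Jensen's inequality then gives \eqref{haar}.

\begin{lemma}\label{gauss}
Let $1\le l\le\min(a,b)$, $r=(a-l)+(b-l)+1$ and $a'=\max(a,b)$. With probability at least $0.99$,
\[
\sigma_l(\Gamma)^{-2}\lesssim a'/r^2,\qquad \sum_{i\le l}\sigma_i(\Gamma)^{-2}\lesssim a'/r .
\]
\end{lemma}

\begin{proof}
Passing to a submatrix does not increase singular values, and $a'-l+1\ge r/2$. The first bound is (G1) for an $a'\times l$ submatrix of $\Gamma$ or of its transpose. It controls the last two terms of the sum. If $l>2$, the other terms are controlled by (G3) for an $a'\times(l-2)$ submatrix, together with Markov's inequality.
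\end{proof}

\section{Upper bounds valid for every kernel}\label{upper}

We first treat $n$ random vectors in dimension $n$. We use rank-one updates of the resolvent, as is usual for sample covariance matrices (see for example \cite{SV}). Since no concentration is available, we rely on exchangeability. The second step below is a weighted relative of Welch's inequality \cite{Welch}, and the last one follows the pattern of Herbst's argument \cite{Ledoux}.

\begin{lemma}\label{square}
Let $x_1,\ldots,x_n$ be i.i.d.\ vectors of $\mathbb R^n$ with $\E\,x_1x_1^T=\Sigma=\diag(v_1,\ldots,v_n)$. Let $\nu$ be the number of eigenvalues of $\sum_ix_ix_i^T$ in $[0,7]$, and let $D=\sum_j\min\big(1,(nv_j)^{-1/2}\big)$. Then
\[
\E\,2^{-\nu}\le2^{1-D/20}.
\]
\end{lemma}

\begin{proof}
Add an independent copy $x_{n+1}$. For $l\in\{n-1,n,n+1\}$, put
\[
A_l=\sum_{i\le l}x_ix_i^T,\qquad M_l=(I_n+A_l)^{-1},\qquad R_l=\big(I_l+[x_i^Tx_j]_{i,j\le l}\big)^{-1}.
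\]
Fix $\beta\in[0,1]$ and let $w_l=2^{-\beta\nu_l}$, where $\nu_l$ counts the eigenvalues of $A_l$ in $[0,7]$. The weight $w_l$ is a symmetric function of $x_1,\ldots,x_l$. For $p=1,2$, let $F_p=\tr M_n^p=\tr R_n^p$. Interlacing gives $w_{l-1}\le w_l\le2w_{l-1}$, as well as
\begin{equation}\label{interlace}
\tr M_{n-1}^p\le F_p+1,\qquad \tr R_{n+1}^2=1+\tr M_{n+1}^2\le F_2+1 .
\end{equation}
We write $\langle V\rangle=\E(w_nV)/\E\,w_n$, $M=M_{n-1}$ and $q(x)=x^TMx$. By the Sherman--Morrison and Schur complement formulas,
\begin{equation}\label{SM}
M_nx_n=\frac{Mx_n}{1+q(x_n)},\qquad (R_n)_{nn}=\frac1{1+q(x_n)} .
\end{equation}
In the same way, the last $2\times2$ principal block of $R_{n+1}$ is the inverse of $I_2+[x_i^TMx_j]_{i,j\in\{n,n+1\}}$. Hence
\begin{equation}\label{offdiag}
|(R_{n+1})_{n,n+1}|\ge\frac{|x_n^TMx_{n+1}|}{(1+q(x_n))(1+q(x_{n+1}))}.
\end{equation}

First, we bound $\langle F_1\rangle$ from below. Let $B$ be diagonal with entries $\min(1,(nv_j)^{-1/2})$, so that $B\preceq I_n$ and $nB\Sigma B\preceq I_n$. Since $I_n=M_n+A_nM_n$,
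\[
D=\tr B\le F_1+\sum_{i\le n}(Bx_i)^TM_nx_i .
\]
By \eqref{SM} and the Cauchy--Schwarz inequality,
\[
(Bx_n)^TM_nx_n\le\frac{\sqrt{q(Bx_n)\,q(x_n)}}{1+q(x_n)}\le\frac12\,q(Bx_n)+\frac12(R_n)_{nn}.
\]
Moreover, as $x_n$ is independent of $(w_{n-1},M)$,
\[
\frac n2\,\E\big(w_nq(Bx_n)\big)\le n\,\E\big(w_{n-1}\tr(MB\Sigma B)\big)\le\E\big(w_n(F_1+1)\big).
\]
By exchangeability, these three inequalities give
\begin{equation}\label{step1}
D\le\tfrac52\langle F_1\rangle+1 .
\end{equation}

Next, we compare $F_1$ with $F_2$. Let $\E'$ denote the expectation given $x_1,\ldots,x_{n-1}$, and put
\[
H=n\,\E'\,\frac{M^{1/2}x_nx_n^TM^{1/2}}{(1+q(x_n))^2}.
\]
We have $F_1-F_2=\tr(M_nA_nM_n)=\sum_{i\le n}\|M_nx_i\|^2$. Exchangeability and \eqref{SM} yield
\[
\E\big(w_n(F_1-F_2)\big)\le2\,\E\big(w_{n-1}\tr(MH)\big)\le\E\big(w_{n-1}\tr M^2\big)+\E\big(w_{n-1}\tr H^2\big).
\]
The first term is at most $\E(w_n(F_2+1))$. In the second, we write one factor $H$ with $x_n$ and the other with $x_{n+1}$. Then \eqref{offdiag} gives $\tr H^2\le n^2\,\E'(R_{n+1})_{n,n+1}^2$. The matrix $R_{n+1}$ has $n(n+1)$ off-diagonal entries. So, by exchangeability and \eqref{interlace},
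\[
\E\big(w_{n-1}\tr H^2\big)\le\E\big(w_{n+1}\tr R_{n+1}^2\big)\le2\,\E\big(w_n(F_2+1)\big).
\]
We have proved that
\begin{equation}\label{step2}
\langle F_1\rangle\le4\langle F_2\rangle+3 .
\end{equation}

Finally, $F_2\le\nu+F_1/8$. Thus \eqref{step2} gives $\langle F_1\rangle\le8\langle\nu\rangle+6$, and \eqref{step1} gives $D\le20\langle\nu\rangle+16$. In other words,
\[
\frac d{d\beta}\log_2\E\,2^{-\beta\nu}=-\langle\nu\rangle\le\frac{16-D}{20},\qquad 0\le\beta\le1 .
\]
It remains to integrate in $\beta$.
\end{proof}

We can now state our deviation inequality. Let $\nu(t)=\#\{i\le n:\hmu_i\le t\}$.

\begin{theorem}\label{Thm1}
For every Mercer kernel, every $t>0$ and every integer $k\ge0$,
\[
\PP\big(\nu(8t)\le k\big)\le2^{(k+1)/2}\exp\Big(\frac{T_n(t)}2-\frac{D_n(t)}{60}\Big).
\]
\end{theorem}

\begin{proof}
Split the Mercer expansion, and hence $G=G'+G''+G'''$, according to the index sets $\{j\le n\}$, $\{j>n:\mu_j>t\}$ and $\{j>n:\mu_j\le t\}$. Let $\nu'$ count the eigenvalues of $G'/n$ in $[0,7t]$. Lemma \ref{square}, applied to $x_i=(nt)^{-1/2}(\sqrt{\mu_j}\varphi_j(X_i))_{j\le n}$, gives $\E\,2^{-\nu'}\le2^{1-D_n(t)/20}$.

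Let $\nu''$ count the eigenvalues of $(G''+G''')/n$ that exceed $t$. By Weyl's and Hadamard's inequalities,
\[
2^{\nu''}\le2^{\operatorname{rank}G''}\det\Big(I_n+\frac{G'''}{nt}\Big)\le2^{\#\{j>n:\,\mu_j>t\}}\prod_{i=1}^n\Big(1+\frac{G'''_{ii}}{nt}\Big).
\]
The factors are independent, so $\E\,2^{\nu''}\le e^{T_n(t)}$. Weyl's inequality also gives $\nu(8t)\ge\nu'-\nu''$. Consequently,
\[
\PP\big(\nu(8t)\le k\big)\le2^{k/2}\,\E\,2^{(\nu''-\nu')/2}\le2^{k/2}\big(\E\,2^{\nu''}\,\E\,2^{-\nu'}\big)^{1/2}.
\]
The result follows, since $(\log2)/40>1/60$.
\end{proof}

\begin{remark}
The proof does not use the continuity of $K$. It applies to any matrix with i.i.d.\ square-integrable rows. For a flat spectrum of rank $n$, the bound has the same form as that of Wei \cite[Theorem 1.6]{Wei} for i.i.d.\ sub-Gaussian entries.
\end{remark}

\begin{theorem}\label{Thm2}
There is an absolute constant $C_0$ such that $\E\,\hmu_m\le C_0\,\tau_{m,n}$ for every Mercer kernel and all $1\le m\le n$ with $\mu_m>0$.
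\end{theorem}

\begin{proof}
Let $k=n-m$, so that $\{\hmu_m>a\}=\{\nu(a)\le k\}$. We first localize the trace bound:
\begin{equation}\label{local}
\E\big(\hmu_m\mathbf 1_{\{\hmu_m>a\}}\big)\le s_m\,\PP\big(\nu(a)\le k+1\big),\qquad a\ge0 .
\end{equation}
Let $l$ attain the minimum in \eqref{trace} and put $V_i=\sum_{j>l}\mu_j\varphi_j(X_i)^2$. The first $l$ terms of the expansion contribute a matrix of rank at most $l$. Hence $(m-l)\hmu_m\le\sum_{j>l}\hmu_j\le\frac1n\sum_iV_i$. Let $\nu^{(i)}$ count the eigenvalues in $[0,a]$ of the matrix $G/n$ deprived of its $i$-th row and column. This number is independent of $V_i$, and $\nu(a)-1\le\nu^{(i)}\le\nu(a)$. Therefore
\[
\E\big(V_i\mathbf 1_{\{\nu(a)\le k\}}\big)\le\E V_i\cdot\PP(\nu^{(i)}\le k)\le\E V_i\cdot\PP\big(\nu(a)\le k+1\big),
\]
which proves \eqref{local}.

Let $\theta=t_{2m-n}$. If $s_m\le10^8\theta$, then \eqref{local} with $a=0$ proves the theorem. Otherwise, let $10^8\theta\le t\le s_m$ and $u=t/\theta$. We have $D_n\ge D_m$, $T_n\le T_m$ and $2^{(k+2)/2}\le e^{2k+1}$. Theorem \ref{Thm1} and Lemma \ref{growth} then give
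\[
\PP\big(\nu(8t)\le k+1\big)\le\exp\Big(\Big(\frac{76}{\sqrt u}-\frac1{60}\Big)D_m(t)\Big)\le e^{-D_m(t)/120}\le e^{-10^{-4}\sqrt u}.
\]
Using this bound, and \eqref{local} with $a=8s_m$, we obtain
\begin{align*}
\E\,\hmu_m&\le8\int_0^{s_m}\PP(\hmu_m>8t)\,dt+\E\big(\hmu_m\mathbf 1_{\{\hmu_m>8s_m\}}\big)\\
&\le\theta\Big(8\cdot10^8+8\int_0^\infty e^{-10^{-4}\sqrt u}\,du+\sup_{u>0}ue^{-10^{-4}\sqrt u}\Big).\qedhere
\end{align*}
\end{proof}

\begin{remark}
Suppose that $K(x,x)\le\kappa^2$ and $\mu_n>0$. Apply Chernoff's bound to $\hmu_1\ge\frac1n\sum_i\mu_1\varphi_1(X_i)^2$, and Markov's inequality to $\hmu_n$. With probability at least $1-\delta-e^{-n\mu_1/(8\kappa^2)}$, the $2$-condition number then satisfies
\[
\kappa_2(G_\lambda)\ge\frac{\mu_1/2+\lambda}{C_0t_n/\delta+\lambda}\qquad\mbox{for all }\lambda\ge0 .
\]
So the growth in $1/\lambda$ allowed by the upper bound of \cite{BDK} does occur, at least down to $\lambda$ of order $t_n$. The proof of \cite[Proposition 1]{BDK} treats $\hmu_1$ and $\hmu_n$ as independent, which they are not in general: for the Sinc kernel and $n=2$, their sum is constant. No such property is needed here.
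\end{remark}

\section{Construction of extremal kernels}\label{lower}

We begin with a model of finite rank. Its weak features are arranged in dyadic blocks, and each block is concentrated on its own class of samples. The strong features are shared by all classes and absorb the random fluctuations of the class sizes.

\begin{proposition}\label{model}
Let $1\le m\le\min(n,d)$ and $r=(n-m)+(d-m)+1$. Let $4\ge\pi_1\ge\cdots\ge\pi_d>0$ satisfy $\sum_j\pi_j\le7r$. There are a finitely valued random variable $J$ and functions $v_j\ge0$, with $\E\,v_j(J)\le\pi_j^{-2}$, that have the following property. If the $J_i$ are copies of $J$ and the $\gamma_{ij}$ are standard normal, all independent, then the matrix
\[
\Phi=\Big[\sqrt{v_j(J_i)}\,\gamma_{ij}\Big]_{i\le n,\,j\le d}
\]
satisfies $\sigma_m(\Phi)^2\gtrsim n$ with probability at least $\frac12$.
\end{proposition}

\begin{proof}
If $r\ge n/50$, take $v_j=1/16$. Since $\max(n,d)\le n+r\le51r$, Lemma \ref{gauss} gives $\sigma_m(\Phi)^2\gtrsim r\gtrsim n$.

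Assume now that $r<n/50$. Let $h\ge1$ be the largest integer such that $q:=2^h-1\le n/50$. Then $50\le n/q\le150$, $q<m$ and $d\le2n$. For $0\le\alpha<h$, put
\[
B_\alpha=\{2^\alpha,\ldots,2^{\alpha+1}-1\},\qquad\omega_\alpha=\pi_{2^\alpha},\qquad\PP(J=\alpha)=2^\alpha/q,
\]
and define
\[
v_j(\alpha)=\frac{n}{2^\alpha\omega_\alpha^2}\,\mathbf 1_{\{j\in B_\alpha\}}\quad(j\le q),\qquad v_j(\alpha)=\frac n{r\,\omega_\alpha}\quad(j>q).
\]
For $j\in B_\alpha$, we have $\E\,v_j(J)=n/(q\omega_\alpha^2)\le150\pi_j^{-2}$. For $j>q$, we have $\pi_j\le\omega_\alpha$ and $q\pi_j\le7r$, so $v_j(\alpha)\le1050\pi_j^{-2}$. It suffices to prove the singular value bound for these $v_j$, and then to divide them by $1050$.

Let $Y_\alpha$ be the matrix of the $\gamma_{ij}$ with $J_i=\alpha$ and $j\in B_\alpha$. By Chernoff's bound, it has at least $25\cdot2^\alpha$ rows, except with probability at most $e^{-6\cdot2^\alpha}$. In that case (G2) gives $\sigma_{2^\alpha}(Y_\alpha)^2\ge2^\alpha$, except with probability at most $e^{-4.5\cdot2^\alpha}$. These probabilities add up to less than $0.02$. Next, let $\Omega=\diag(\omega_{J_1},\ldots,\omega_{J_n})$. By monotonicity, $\sum_\alpha2^\alpha\omega_\alpha\le2\sum_j\pi_j$, so $\E\tr\Omega\lesssim r$. Thus, with probability at least $0.95$,
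\begin{equation}\label{good}
Y_\alpha Y_\alpha^T\succeq2^\alpha P_\alpha\ \mbox{ for all }\alpha,\qquad\|\Omega^{1/2}\|\le2,\qquad\|\Omega^{1/2}\|_F\lesssim\sqrt r,
\end{equation}
where $P_\alpha$ is an orthogonal projection of rank $2^\alpha$.

We condition on the $J_i$ and the $Y_\alpha$, and assume \eqref{good}. With $Z=[\gamma_{ij}]_{i\le n,\,j>q}$, we have
\[
\frac1n\Phi\Phi^T=\bigoplus_\alpha\frac{Y_\alpha Y_\alpha^T}{2^\alpha\omega_\alpha^2}+\frac1r\,\Omega^{-1/2}ZZ^T\Omega^{-1/2}.
\]
A rotation within each class of rows changes neither $\Omega$ nor the law of $Z$. So we may assume that the $P_\alpha$ are coordinate projections. Write $\mathbb R^n=\mathbb R^q\oplus\mathbb R^{n-q}$, the first summand being the sum of their ranges. Split vectors $y=(y_1,y_2)$, the matrix $\Omega=\Omega_1\oplus\Omega_2$, and the rows of $Z$ into $Z_1,Z_2$ accordingly. Then
\begin{equation}\label{form}
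\frac1n\|\Phi^Ty\|^2\ge\|\xi\|^2+\|\zeta\|^2,
\end{equation}
where
\[
\xi=\Omega_1^{-1}y_1,\qquad\zeta=r^{-1/2}\big(Z_1^T\Omega_1^{1/2}\xi+Z_2^T\Omega_2^{-1/2}y_2\big).
\]

Let $Z_2=\sum_i\sigma_iu_iz_i^T$ be a singular value decomposition. We may take the $u_i$ to be the first columns of a Haar orthogonal matrix $U$ of order $n-q$, independent of the $\sigma_i$. Put $l=m-q$ and
\[
S=\diag(\sigma_1^{-1},\ldots,\sigma_l^{-1},0,\ldots,0),\qquad W=\Omega_2^{1/2}\sum_{i\le l}\sigma_i^{-1}u_iz_i^T .
\]
By Lemma \ref{gauss}, $\|S\|\lesssim\sqrt n/r$ and $\|S\|_F\lesssim\sqrt{n/r}$ with probability at least $0.99$. The matrix $W$ has the same norms as $\Omega_2^{1/2}US$. Given such an $S$, we deduce from \eqref{haar}, (G4), \eqref{good} and Markov's inequality that
\[
\|W\|\lesssim r^{-1/2},\qquad\|W\|_F\lesssim1
\]
with probability at least $0.9$. Since $Z_1$ is independent of $W$, a further use of (G4) gives $\|WZ_1^T\Omega_1^{1/2}\|\lesssim1$ with conditional probability at least $0.9$. All these events hold together with probability greater than $\frac12$.

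The vectors $y$ such that $\Omega_2^{-1/2}y_2\in\operatorname{span}(u_1,\ldots,u_l)$ form a subspace of dimension $q+l=m$. On this subspace,
\[
y_1=\Omega_1\xi,\qquad y_2=WZ_2^T\Omega_2^{-1/2}y_2=\sqrt r\,W\zeta-WZ_1^T\Omega_1^{1/2}\xi .
\]
Hence $\|y\|^2\lesssim\|\xi\|^2+\|\zeta\|^2$. We conclude by \eqref{form} and the min-max principle.
\end{proof}

The next theorem completes the proof of \eqref{main}.

\begin{theorem}\label{Thm3}
There is an absolute constant $c_1>0$ with the following property. Let $\mu$ be nonnegative, nonincreasing and summable, and let $1\le m\le n$ with $\mu_m>0$. Then some Mercer kernel on $I=[-1,1]$ has spectrum $\mu$ for the uniform law and satisfies
\[
\PP\big(\hmu_m\ge c_1\tau_{m,n}\big)\ge\tfrac1{10}.
\]
\end{theorem}

\begin{proof}
Put $t=\tau_{m,n}$ and
\[
d=\#\{j:\mu_j\ge t/16\},\qquad\ell=\frac1t\sum_{j>d}\mu_j,\qquad g=\min(m,\lfloor\ell\rfloor).
\]
We construct a random feature vector of one of two kinds. With probability $1-g/n$ it is of the first kind, and supported on the indices $j\le d$. With probability $g/n$ it is of the second kind, and supported on finitely many indices $j>d$.

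\smallskip\noindent\emph{Vectors of the first kind.} If $g=m$, we take them to be zero. Assume that $g<m$, so that $g=\lfloor\ell\rfloor$. If $d<m$, the inequality $t\le s_m$ gives $\ell\ge m-d$. Hence $d\ge m-g$ in all cases. Put $r=(n-m)+(d-m+g)+1$. Since $t\le t_{2m-n}$, we have $\mathcal N(t)\ge2m-n-\frac12$, and therefore
\[
\sum_{j\le d}(1-p_j(t))\le d+\ell-\mathcal N(t)\le r+\tfrac12\le\tfrac32r .
\]
The numbers $\pi_j=\sqrt{t/\mu_j}$, $j\le d$, are at most $4$, and
\[
1-p_j(t)=\frac{\pi_j(2+\pi_j)}{(1+\pi_j)^2}\ge\frac6{25}\pi_j .
\]
So $\sum_j\pi_j\le7r$. After reversing their order, we may apply Proposition \ref{model} with $(n-g,m-g,d)$ in place of $(n,m,d)$. A vector of the first kind is a row of that model, multiplied by $\sqrt{nt/(n-g)}$. With probability at least $\frac12$, the Gram matrix of $n-g$ such vectors has $m-g$ eigenvalues $\gtrsim nt$.

\smallskip\noindent\emph{Vectors of the second kind.} These are needed only if $g\ge1$. The $\mu_j$ with $j>d$ are smaller than $t/16$ and have sum at least $gt$. So we can form greedily $8g$ disjoint finite groups of them, each with sum in $[t/16,t/8)$. A vector of the second kind has independent centred Gaussian coordinates of variances $n\mu_j/g$ on these groups.

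The Gram matrix of $4g$ such vectors is $\frac ngA$, where $A=\sum_j\mu_j\gamma_j\gamma_j^T$ and the $\gamma_j$ are independent standard Gaussian vectors of $\mathbb R^{4g}$. Choose one index in each group, independently, with probability proportional to $\mu_j$. The chosen $\gamma_j$ form a standard Gaussian $4g\times8g$ matrix $\Gamma$, and
\[
16A/t\succeq\E\big(\Gamma\Gamma^T\,\big|\,(\gamma_j)\big).
\]
By Lemma \ref{gauss}, $\lambda_{\min}(\Gamma\Gamma^T)\ge c_2g$ with probability at least $0.99$, for an absolute constant $c_2>0$. The function $\psi=\min(\lambda_{\min},c_2g)$ is concave and monotone. Jensen's inequality gives $\E\,\psi(16A/t)\ge0.99\,c_2g$. As $\psi\le c_2g$, we get $\psi(16A/t)\ge c_2g/2$ with probability at least $0.98$. On this event, $\lambda_{\min}(\frac ngA)\gtrsim nt$.

\smallskip\noindent\emph{The full sample.} Among $n$ independent feature vectors, the number $g'$ of those of the second kind is binomial with integer mean $g$. This mean is also a median \cite{KB}. With Markov's inequality, this gives $\PP(g\le g'\le4g)\ge\frac14$. Given the kinds, the Gram matrix consists of two independent diagonal blocks. When $g\le g'\le4g$, they are distributed as principal submatrices of the two matrices studied above. By interlacing, on the two good events they provide respectively at least $m-g'$ and $g'$ eigenvalues $\gtrsim nt$. Thus the $m$-th eigenvalue of the Gram matrix is $\gtrsim nt$ with probability at least $\frac14\cdot\frac12\cdot0.98>\frac19$.

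\smallskip\noindent\emph{The Mercer kernel.} The feature vector has finitely many coordinates, say $j\le p$. They are orthogonal random variables with second moments $\mu_j'\le\mu_j$. Write them as $\sqrt{\mu_j'}\,\varphi_j$ with the $\varphi_j$ orthonormal, taking for $\varphi_j$ a new independent normal variable if $\mu_j'=0$. Replacing $\mu_j'$ by $\mu_j$ can only increase the Gram matrix.

Every Borel law on $\mathbb R^p$ is a measurable image of the uniform law on $I$. So we may regard the $\varphi_j$ as functions on $I$. By density and the Gram--Schmidt process, they are $L^2$-limits of orthonormal families of trigonometric polynomials. The corresponding Gram matrices converge in probability. Hence one such family satisfies the same eigenvalue bound, with half the constant, with probability at least $\frac1{10}$. For $j>p$, take $\varphi_j(x)=\sqrt2\cos(k_j\pi x)$, with distinct integers $k_j$ larger than all the frequencies already used. The series $\sum_j\mu_j\varphi_j(x)\varphi_j(y)$ converges uniformly and defines a Mercer kernel with spectrum $\mu$. The added terms again increase the Gram matrix.
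\end{proof}

\begin{remark}
The form of $\mathcal N$ can be understood as follows. Suppose that the spectrum takes finitely many fixed positive values $a_\alpha$, with multiplicities $d_\alpha$ proportional to $n$ and $\sum_\alpha d_\alpha>n$. Give each eigenspace its own class of about $n_\alpha<d_\alpha$ Gaussian samples. By the theorem of Bai and Yin \cite{BY}, the least eigenvalue of the corresponding block of $G/n$ is asymptotic to $a_\alpha(\sqrt{d_\alpha/n_\alpha}-1)^2$. These quantities all equal $t$ when $n_\alpha=d_\alpha a_\alpha/(\sqrt{a_\alpha}+\sqrt t)^2$, and then $n=\mathcal N(t)$. So $t_n$ is attained with asymptotic constant one in this regime. We do not know whether this constant is optimal.
\end{remark}

\section{Examples}\label{examples}

In this section, we compare $\Lambda_{m,n}$ with the trace bound and with Gaussian features, for which the $\varphi_j(X)$ are independent standard normal variables. The kernel of Theorem \ref{Thm3} depends on $m$ and $n$. We do not claim that the Legendre or Sinc kernels are themselves extremal.

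\medskip\noindent{\bf Example 1:} Let $K$ have rank $n$. Then $\sum_{j\le n}(1-p_j(t_n))=\frac12$. By \eqref{pj}, we have $t_n<\mu_n$ and
\[
\frac14\le\sqrt{t_n}\sum_{j\le n}\mu_j^{-1/2}\le\frac23 .
\]
This proves \eqref{rankn}. For a flat spectrum, the $t_i$ are explicit for every rank. For instance, the Legendre Christoffel--Darboux kernel of degree $d-1$ has $d$ eigenvalues equal to $\frac12$ for the uniform law on $I$. Hence $t_i=\frac12\big(\sqrt{d/(i-1/2)}-1\big)^2$ for $1\le i\le d$, and
\[
\Lambda_{d,n}\asymp\min\Big(1,\frac{(n-d+1)^2}{d^2}\Big),\qquad n\ge d,
\]
while $s_d=\frac12$ for every $n$.

\medskip\noindent{\bf Example 2:} Let the spectrum consist of $n$ eigenvalues equal to $1$ and $n$ eigenvalues equal to $\varepsilon$, with $n^{-3}\le\varepsilon\le1$. Then $s_n=1+\varepsilon$, and \eqref{pj} gives $\varepsilon^{2/3}/64\le t_n\le4\varepsilon^{2/3}$. For Gaussian features, test $G$ on the lowest eigenvector of the part coming from the first $n$ features. Example 1 then gives $\E\,\hmu_n\lesssim n^{-2}+\varepsilon$. For $\varepsilon=n^{-2}$, the three quantities have different orders, as shown in Table \ref{table1}.

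\medskip\noindent{\bf Example 3:} For the Sinc kernel with a fixed bandwidth, Widom's asymptotics \cite{Widom} imply that $\mu_{j+1}/\mu_j\to0$. For fixed $u>0$, it follows from \eqref{pj} that
\[
\mathcal N(u\mu_n)=n-1+(1+\sqrt u)^{-2}+o(1).
\]
Thus $t_n\sim(\sqrt2-1)^2\mu_n$. The order $\mu_n$ used in \cite{BDK} is therefore the best that can be deduced from this spectrum. Gaussian features would not reveal this. Testing $G$ on a unit vector orthogonal to the first $n-1$ feature columns shows that they satisfy $\E\,\hmu_n\le\frac1n\sum_{j\ge n}\mu_j\sim\mu_n/n$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}\hline
Spectrum & Trace bound $s_n$ & Supremum $\Lambda_{n,n}$ & Gaussian features\\ \hline
Legendre, $d=n$ & $1$ & $n^{-2}$ & $n^{-2}$\\
Two levels, $\varepsilon=n^{-2}$ & $1$ & $n^{-4/3}$ & $O(n^{-2})$\\
Sinc, $n\to\infty$ & $\mu_n$ & $\mu_n$ & $O(\mu_n/n)$\\ \hline
\end{tabular}
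\caption{Orders of magnitude for $\E\,\hmu_n$ in the three examples.}
\label{table1}
\end{table}

\begin{thebibliography}{99}
\bibitem{BY} Z. D. Bai and Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, Ann. Probab. 21 (1993).
\bibitem{BS} D. Barzilai and O. Shamir, Simple relative deviation bounds for covariance and Gram matrices, arXiv:2410.05754.
\bibitem{BK} A. Bonami and A. Karoui, Random discretization of the finite Fourier transform and related kernel random matrices, arXiv:1703.10459.
\bibitem{BDK} B. Bousselmi, J.-F. Dupuy and A. Karoui, Reproducing kernels based schemes for nonparametric regression, arXiv:2001.11213.
\bibitem{Braun} M. L. Braun, Accurate error bounds for the eigenvalues of the kernel matrix, J. Mach. Learn. Res. 7 (2006).
\bibitem{DS} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, Vol. I, Elsevier, 2001.
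\bibitem{GM} M. Gregoratti and D. Maran, Least singular value and condition number of a square random matrix with i.i.d.\ rows, arXiv:2004.06757.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011).
\bibitem{Holz} D. Holzm\"uller, On the universality of the double descent peak in ridgeless regression, ICLR, 2021.
\bibitem{KB} R. Kaas and J. M. Buhrman, Mean, median and mode in binomial distributions, Statist. Neerlandica 34 (1980).
\bibitem{Ledoux} M. Ledoux, The Concentration of Measure Phenomenon, Amer. Math. Soc., 2001.
\bibitem{MP} M. B. Marcus and G. Pisier, Random Fourier Series with Applications to Harmonic Analysis, Princeton Univ. Press, 1981.
\bibitem{Mourtada} J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, arXiv:1912.10754.
\bibitem{NV} H. Nguyen and V. Vu, Normal vector of a random hyperplane, arXiv:1604.04897.
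\bibitem{PF} A. R. Polavarapu and M. Fernandez V, Intermediate singular values of random matrices under second-moment and anti-concentration assumptions, arXiv:2608.30722.
\bibitem{RV1} M. Rudelson and R. Vershynin, The least singular value of a random square matrix is $O(n^{-1/2})$, C. R. Math. Acad. Sci. Paris 346 (2008).
\bibitem{RV2} M. Rudelson and R. Vershynin, Smallest singular value of a random rectangular matrix, Comm. Pure Appl. Math. 62 (2009).
\bibitem{Shawe} J. Shawe-Taylor, C. K. I. Williams, N. Cristianini and J. Kandola, On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA, IEEE Trans. Inform. Theory 51 (2005).
\bibitem{SV} N. Srivastava and R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, arXiv:1106.2775.
\bibitem{Tatarko} K. Tatarko, An upper bound on the smallest singular value of a square random matrix, arXiv:1805.05018.
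\bibitem{Wei} F. Wei, Upper bound for intermediate singular values of random matrices, J. Math. Anal. Appl. 445 (2017).
\bibitem{Welch} L. R. Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inform. Theory 20 (1974).
\bibitem{Widom} H. Widom, Asymptotic behavior of the eigenvalues of certain integral equations II, Arch. Rational Mech. Anal. 17 (1964).
\end{thebibliography}

\end{document}
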